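# On the cost of third order methods relative to Newton's method in sparse unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Hessian matrices with a skyline structure, Gundersen and Steihaug showed that one step of a method in the Halley class costs at most five Newton steps. We keep their conventions: the derivatives are given, the matrices are positive definite, both methods use the same $LDL^T$ factorization, and operations are counted in exact arithmetic. For every member of the class and every sparsity pattern we obtain

$$\frac{\text{One Step Halley}}{\text{One Step Newton}}\le \frac92 .$$

For wide skyline structures, where the number of stored tensor elements per stored Hessian element tends to infinity, the bound falls to $13/3+o(1)$, and to $5/2+o(1)$ for Chebyshev's method. If, near a solution, the iterate may be perturbed by a term of arbitrarily high fixed order, these two bounds fall to $11/4+o(1)$ and $9/4+o(1)$. Cubic convergence is retained.

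For the same structures we give lower bounds for algorithms that include Newton's factorization. The constant $5/2$ is optimal for the exact Chebyshev iterate if no divisor depends on the third derivative. No iterate that agrees with Chebyshev's to second order in the step can be computed at a ratio below $2-o(1)$.

**Keywords:** Halley class, operation counts, sparse third derivatives, lower bounds

**AMS Subject Classification:** 65K05; 65F50; 65Y20; 68Q17

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and has a sparse Hessian matrix. Near a minimizer with a positive definite Hessian, Newton's method converges quadratically. The methods of the Halley class [3] also use the third derivative at the current point, and converge cubically. We ask how much more arithmetic such a step needs once the derivatives are available.

Gundersen and Steihaug [1, Theorem 5.1] proved that the ratio is at most 5 for skyline structures. As the structure widens, their counts give ratios tending to 5 in general and to 3 for Chebyshev's method. They take up general sparsity in [2], so the passage to general patterns is not the main point here. The main point is the constants. We know of none below 5 and 3 for the exact iterates when every element of the induced tensor may be nonzero.

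Solving the second linear system inexactly with the first factorization is an established idea, see Deng and Zhang [4] and Steihaug and Suleiman [5]. With the tensor product of [1] it gives the limiting ratio 4. Gower and Gower [6] and Tan et al. [7] avoid the tensor by automatic differentiation. Their costs depend on a program for $f$, which is a different setting.

For symmetric tensors, Solomonik and Demmel [8] save multiplications at the price of additions, and Al Daas et al. [9] minimize communication. Our savings are in the total number of operations. Per tensor element, the two products needed by the Halley class cost 6 and 4 operations in [1]. We reduce this to 5 and 3 for all patterns. For wide skylines we reach $14/3$ for the first product, and $7/2$ and $5/2$ if an arbitrarily small error is accepted.

In section 2 we rewrite the Halley class. In section 3 we count stored elements and cut a skyline tensor into boxes. Section 4 contains the new tensor algorithms. In section 5 we prove the upper and lower bounds on the ratio, and in section 6 we evaluate the counts for band matrices.

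Throughout, we count additions, subtractions, multiplications and divisions in exact arithmetic. Evaluation of derivatives, comparisons and index handling are not counted.

## 2 The Halley Class

Let $g$, $H$ and $\mathcal T$ be the first three derivatives of $f$ at $x$, and let $(p\mathcal T)_{ij}=\sum_k p_k\mathcal T_{ijk}$. In the form derived in [1], the method with real parameter $\alpha$ is

$$Hs=g,\qquad \widehat Hd=\tfrac12(s\mathcal T)s,\qquad x_+=x-s-d, \tag{2}$$

where $\widehat H=H-\alpha(s\mathcal T)$. The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and Super Halley methods. Newton's iterate is $x-s$.

Let $\widehat H\widehat s=g$. Then $\widehat H(\widehat s-s)=\alpha(s\mathcal T)s$, so for $\alpha\ne0$

$$x_+=x-s-\frac1{2\alpha}(\widehat s-s). \tag{3}$$

For $\alpha=\frac12$ this is the familiar form of Halley's method.

The second factorization can be replaced by a fixed point iteration, in the spirit of [4, 5].

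**LEMMA 2.1** *Let $q\ge3$ be an integer, let $H^{-1}$ and $\mathcal T$ be bounded, and let $M=(s\mathcal T)+O(\|s\|^q)$ as $s\to0$. Define*

$$d_0=0,\qquad Hd_{\nu+1}=M(\tfrac12s+\alpha d_\nu). \tag{4}$$

*Then $d_{q-2}=d+O(\|s\|^q)$.*

*Proof* By (2), $d=O(\|s\|^2)$ and $Hd=(s\mathcal T)(\frac12s+\alpha d)$. Hence

$$H(d-d_{\nu+1})=\alpha M(d-d_\nu)+O(\|s\|^{q+1}).$$

Since $M=O(\|s\|)$, induction gives $d-d_\nu=O(\|s\|^{\nu+2})$ for $\nu\le q-2$. □

## 3 Sparsity

### 3.1 *Stored elements and the cost of Newton's method*

Fix a sparsity pattern and an ordering of the variables. Let $C_k\subseteq\{k+1,\dots,n\}$, $k=1,\dots,n$, be the smallest sets with two properties:

- $C_k$ contains every $i>k$ for which the pattern allows $H_{ik}\neq0$.
- If $j<i$ both belong to $C_k$, then $i\in C_j$.

Thus $C_k$ is the structure of column $k$ of $L$ in $H=LDL^T$. A skyline structure whose row $i$ starts in column $f_i$ has $C_k=\{i>k: f_i\le k\}$, and there is no fill-in.

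A *triangle* is a triple $e=(i,j,k)$ with $i>j$ and $i,j\in C_k$. Let $t$ be the number of triangles and $m=\sum_k|C_k|$. If $H_{ik}$ or $H_{jk}$ vanishes identically, so does $\mathcal T_{ijk}$. This is the induced sparsity of [1]. It is therefore enough to store $\mathcal T_e$ for the triangles, $\mathcal T_{iij}$ and $\mathcal T_{ijj}$ for $i\in C_j$, and $\mathcal T_{iii}$. Counting fill-in as stored, we have

$$\operatorname{nnz}(H)=m+n,\qquad \operatorname{nnz}(\mathcal T)=t+2m+n .$$

We call $\omega=\operatorname{nnz}(\mathcal T)/\operatorname{nnz}(H)\ge1$ the *width*. It equals $(n+2)/3$ for a dense matrix, and tends to $(\beta+2)/2$ for a long band of half bandwidth $\beta$.

Eliminating column $k$ takes $|C_k|^2+2|C_k|$ operations. So a factorization takes $2t+3m$ operations, and a solve with the factors takes $4m+n$. Adding the update of $x$ gives

$$W_{\rm Newton}=2t+7m+2n ,$$

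which for skylines is the count in [1]. We will repeatedly use

$$t\le\tfrac12W_{\rm Newton},\qquad m+n\le \frac{W_{\rm Newton}}{2\omega}. \tag{5}$$

### 3.2 *Skyline structure and boxes*

A *box of side $b$* is a set of triangles of the form $I\times J\times K$, where $I,J,K$ are disjoint sets of $b$ indices each.

**LEMMA 3.1** *For a skyline structure and any integer $b\ge1$, all but at most $5bm$ triangles can be partitioned into boxes of side $b$.*

*Proof* Cut $\{1,\dots,n\}$ into intervals of length $b$, the last possibly shorter. For each interval $K$ let

$$A=\{i>\max K: f_i\le\min K\}.$$

This set is empty for the last interval. Cut $A$, in increasing order, into pieces of size $b$, the last possibly shorter. Any two complete pieces form a box with $K$, and all these boxes are disjoint.

An uncovered triangle $(i,j,k)$ with $k\in K$ is of one of three kinds.

1. $j\in K$. Given $(i,k)$, there are at most $b$ choices of $j$.
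2. $j\notin K$, and $i$ or $j$ is outside $A$. Then $f_i\in K$ or $f_j\in K$. Given $(i,j)$, there are at most $2b$ choices of $k$.
3. $i,j\in A$, and $i$ lies in the piece of $j$ or in the last piece. Given $(j,k)$, there are at most $2b$ choices of $i$.

In each case the given pair is one of the $m$ stored off-diagonal positions. □

## 4 Tensor Computations

For a triangle $e=(i,j,k)$ put $P_e=p_ip_jp_k$, and call $e$ *regular* if $P_e\ne0$. The element $\mathcal T_e$ contributes three terms to each of $(p\mathcal T)$ and $\frac12(p\mathcal T)p$. Once the products $p_ip_j$ are known, adding these terms directly takes 6 operations. For a triangle that is not regular some terms vanish, and at most 4 and 2 operations, respectively, are needed.

### 4.1 *General sparse implementation of $(p\mathcal T)$ and $(p\mathcal T)p$*

The single product $p_ip_j\mathcal T_{ijk}$ can stand in for both $p_j\mathcal T_{ijk}$ and $p_i\mathcal T_{ijk}$, because the unwanted factor can be divided out after summation. In both algorithms below, the triangles that are not regular are added directly.

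**Algorithm 1** Computes $H\leftarrow H+(p\mathcal T)$.

```
for all j and all i in C_j do
    π_ij = p_i p_j
    H_ii += p_j T_iij;   H_jj += p_i T_ijj
    H_ij += p_i T_iij + p_j T_ijj
for k = 1 to n do
    H_kk += p_k T_kkk
    r_i = 0 for all i in C_k
    for all regular triangles (i,j,k) do
        w = π_ij T_ijk;   r_i += w;   r_j += w
        H_ij += p_k T_ijk
    for all i in C_k with p_i ≠ 0 do
        H_ik += r_i / p_i
```

**Algorithm 2** Computes $z=\frac12(p\mathcal T)p$.

```
for i = 1 to n do
    h_i = p_i p_i / 2;   z_i = h_i T_iii;   a_i = 0
for all j and all i in C_j do
    π_ij = p_i p_j
    z_i += π_ij T_iij + h_j T_ijj
    z_j += π_ij T_ijj + h_i T_iij
for all k for which there is a regular triangle (i,j,k) do
    c = 0;   r_i = 0 for all i in C_k
    for all regular triangles (i,j,k) do
        w = π_ij T_ijk;   r_i += w;   r_j += w
    for all i in C_k do
        a_i += p_k r_i;   c += r_i
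    z_k += c / 2
for all i with p_i ≠ 0 do
    z_i += a_i / p_i
```

**LEMMA 4.1** *For every pattern and every $p$, Algorithms 1 and 2 are correct. They take at most $5t+11m+2n$ and $3t+12m+5n$ operations, respectively.*

*Proof* Elements with a repeated index are treated by the defining formulas. For fixed $k$, the loop over the triangles produces

$$r_i=p_i\sum_jp_j\mathcal T_{ijk},$$

summed over those $j\in C_k\setminus\{i\}$ that form a regular triangle with $i$ and $k$. So these triangles contribute $r_i/p_i$ to $(p\mathcal T)_{ik}$ and $p_kr_i/p_i$ to $z_i$. Every $w$ enters two of the $r_i$, so they contribute $c/2$ to $z_k$. The contribution to $(p\mathcal T)_{ij}$ is added directly.

Algorithm 1 spends at most 5 operations per triangle, $9+2$ per off-diagonal position and 2 per index. Algorithm 2 spends at most 3, $9+3$ and $3+2$, apart from the statement `z_k += c/2`. That statement is paid for by the first triangle of column $k$, whose two additions to zero are assignments. □

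### 4.2 *Exact computation on a box*

Let $[ij]$ be the symmetric matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $\mathbf 1$ be the vector of ones. For $e=(i,j,k)$ and a box $B$ of regular triangles, define

$$E_e=E(i,j,k)=[ij]+[ik]+[jk],\qquad Z_B=\sum_{e\in B}P_e\mathcal T_eE_e .$$

The box contributes $(Z_B)_{ij}/(p_ip_j)$ to $(p\mathcal T)_{ij}$, and $(Z_B\mathbf 1)_i/(2p_i)$ to component $i$ of $\frac12(p\mathcal T)p$. Adding these contributions takes $O(b^2)$ operations. It remains to compute $Z_B$ or $Z_B\mathbf 1$.

**LEMMA 4.2** *If $b=6\ell^2$ with $\ell$ a positive integer, then $Z_B$ can be computed with $\frac{14}3b^3+O(b^2\ell)$ operations.*

*Proof* Cut $J$ and $K$ into $6\ell$ blocks of size $\ell$, and label the indices in each block by the residues modulo $\ell$. Then $J\times K$ is a $6\ell\times6\ell$ board of squares. Tile it by $2\times3$ rectangles and split each rectangle into two L-shaped tiles. Each of the $12\ell^2$ tiles consists of three squares

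$$J'\times K^*,\qquad J'\times K',\qquad J^*\times K',$$

where $J^*$ is a neighbouring block of $J'$ and $K^*$ is a neighbouring block of $K'$.

For $(j,k)\in J'\times K'$, let $j^*\in J^*$ and $k^*\in K^*$ both have as label the sum of the labels of $j$ and $k$. As $(j,k)$ runs through $J'\times K'$, the pair $(j,k^*)$ runs once through $J'\times K^*$, and $(j^*,k)$ runs once through $J^*\times K'$. So $B$ is partitioned into $b^3/3$ groups

$$e_0=(i,j,k^*),\qquad e_1=(i,j,k),\qquad e_2=(i,j^*,k).$$

For each group compute

$$y_0=\mathcal T_{e_0},\qquad y_1=y_0+\frac{p_k}{p_{k^*}}\mathcal T_{e_1},\qquad y_2=y_1+\frac{p_{j^*}p_k}{p_jp_{k^*}}\mathcal T_{e_2},$$

$$w_0=(p_ip_j)y_0,\qquad w_1=(p_ip_{k^*})y_1,\qquad w_2=(p_ip_j)y_2 .$$

There are only $O(b^2)$ different multipliers. With these tabulated, the group has so far taken 7 operations. Its contribution to $Z_B$ is

$$P_{e_0}\{y_0(E_{e_0}-E_{e_1})+y_1(E_{e_1}-E_{e_2})+y_2E_{e_2}\},$$

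which equals

$$\begin{aligned}
&w_0\,p_{k^*}([ik^*]-[ik])+w_0\,p_{k^*}([jk^*]-[jk])\\
{}+{}&w_1\,p_j([ij]-[ij^*])+w_1\,p_j([jk]-[j^*k])\\
{}+{}&w_2\,p_{k^*}[ij^*]+w_2\,p_{k^*}[ik]+w_2\,p_{k^*}[j^*k].
\end{aligned}$$

Each of the seven terms is some $w_\nu$ times a matrix that does not depend on $\mathcal T$. Keep one scalar sum for each such matrix and add $w_\nu$ to it. This takes 7 more operations, making 14 for the group.

It remains to count the matrices.

- The second, fourth and seventh do not involve $i$, so there are $O(b^2)$ of them.
- The first and sixth are determined by $(i,k,k^*)$, and the third by $(i,j,j^*)$. Since the blocks are neighbours, there are $O(b^2\ell)$ of these.
- The fifth is determined by $(i,j^*,k^*)$. Since $j^*$ and $k^*$ have the same label, each tile gives only $\ell$ pairs $(j^*,k^*)$. So there are at most $12\ell^3b=2b^2\ell$ of these.

Each scalar sum is finally transferred to $Z_B$ with $O(1)$ operations. □

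### 4.3 *Approximate computation on a box*

The next algorithm is approximate in the sense of Bini et al. [10]: its error tends to zero with a parameter $\varepsilon$, while its cost does not depend on $\varepsilon$. It uses the known device of obtaining sums from products of numbers close to one, see for example Kumar [11]. The saving comes from the update (6) and the identity (7).

**LEMMA 4.3** *Let $b$ be a multiple of 4, let $\varepsilon>0$ and let $\theta=\max_{e\in B}|P_e\mathcal T_e|$. There is a constant $\gamma_b>0$, depending only on $b$, with the following property. If $\varepsilon\theta\le1/\gamma_b$, then, with an error of at most $\gamma_b\varepsilon\theta^2$ in each element,*

*(a) $Z_B\mathbf 1$ can be computed with $\frac52b^3+O(b^2)$ operations;*

*(b) $Z_B$ can be computed with $\frac72b^3+O(b^2)$ operations.*

*Proof* Write $I=\{i_1,\dots,i_b\}$ and $J=\{j_1,\dots,j_b\}$. Split $K$ into sets $\{k_1,k_2,k_3,k_4\}$, and carry out the following sweep for each of them.

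*The sweep.* Every variable $R$ has a fixed sign $\sigma$ and a current position $e\in B$. There are two families.

- For $1\le c<b$, the variables $U_c,U_c'$ have signs $-,+$ and start at $(i_1,j_c,k)$, $(i_1,j_{c+1},k)$. Here $k=k_1$ for odd $c$ and $k=k_2$ for even $c$.
- For $1\le r<b$, the variables $V_r,V_r'$ have signs $+,-$ and start at $(i_r,j_1,k')$, $(i_{r+1},j_1,k')$. Here $k'=k_3$ for odd $r$ and $k'=k_4$ for even $r$.

A variable starting at $e$ is initialized to $1/(\varepsilon P_e)$. Whenever a variable takes up a position $e$, including its first, we execute $R\leftarrow R+\sigma\mathcal T_e$.

For $r=1,\dots,b-1$, and for each $r$ for $c=1,\dots,b-1$, we make one *move*. Write $i,i',j,j'$ for $i_r,i_{r+1},j_c,j_{c+1}$, and $U,U',V,V'$ for $U_c,U'_c,V_r,V'_r$. The first pair has made $r-1$ moves and the second $c-1$, and their positions are

$$(i,j,k),\quad(i,j',k),\quad(i,j,k'),\quad(i',j,k').$$

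Compute

$$\rho=\frac{U'}U,\quad \rho'=\frac{V'}V,\qquad (U,U')\leftarrow(\rho'U,\rho'U'),\quad (V,V')\leftarrow(\rho V,\rho V'), \tag{6}$$

and give the variables the new positions

$$(i',j,k),\quad(i',j',k),\quad(i,j',k'),\quad(i',j',k').$$

Together with the four additions on arrival, a move takes 10 operations.

Every triangle of $I\times J\times\{k_1,\dots,k_4\}$ is visited exactly once, with $4b$ exceptions. These are the triangles with third index $k_2$ and second index $j_1$ or $j_b$, and those with third index $k_4$ and first index $i_1$ or $i_b$. They are not visited, and we add them directly.

*Deviations.* Put $\eta=\varepsilon\theta$. Constants in $O(\eta)$ and $O(\eta^2)$ may depend on $b$. Define the deviation of a variable $R$ at position $e$ by $\delta=\log(\varepsilon P_eR)$, and let

$$\Psi=\sum\sigma\,\delta\,E_e ,$$

summed over all variables of the sweep. At initialization all deviations are zero, so $\Psi=0$.

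An addition on arrival increases $\exp\delta$ by $\sigma\varepsilon P_e\mathcal T_e$. Next let $u,u',v,v'$ be the deviations before (6), and put $\lambda=u'-u$ and $\mu=v'-v$. Then

$$\rho=\frac{p_j}{p_{j'}}\exp\lambda,\qquad \rho'=\frac{p_i}{p_{i'}}\exp\mu .$$

So after (6) the deviations at the new positions are exactly $u+\mu$, $u'+\mu$, $v+\lambda$, $v'+\lambda$.

The number of steps depends only on $b$. By induction, for small $\eta$ all deviations are defined and are $O(\eta)$, and no divisor vanishes. Hence an addition at $e$ increases $\Psi$ by $\varepsilon P_e\mathcal T_eE_e+O(\eta^2)$.

The update (6) replaces the terms

$$-uE(i,j,k)+u'E(i,j',k)+vE(i,j,k')-v'E(i',j,k')$$

of $\Psi$ by

$$-(u+\mu)E(i',j,k)+(u'+\mu)E(i',j',k)+(v+\lambda)E(i,j',k')-(v'+\lambda)E(i',j',k').$$

Let $Q(i,i';j,j')=[ij]-[ij']-[i'j]+[i'j']$. Comparing the coefficients of the twelve index pairs shows that $\Psi$ changes by exactly

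$$\Delta=(u-v)\,Q(i,i';j,j')+\lambda\,Q(i,i';k',k)+\mu\,Q(j,j';k',k). \tag{7}$$

Summing over the box gives

$$\varepsilon\sum_{e\text{ visited}}P_e\mathcal T_eE_e=\sum_{\text{sweeps}}\Psi_{\rm final}-\sum_{\text{moves}}\Delta+O(\eta^2). \tag{8}$$

Since $\delta=\varepsilon P_eR-1+O(\eta^2)$, each $\Psi_{\rm final}$ is obtained to within $O(\eta^2)$ with $O(b)$ operations.

*(a)* Every $Q$ satisfies $Q\mathbf 1=0$. So the terms $\Delta$ disappear when (8) is multiplied by $\mathbf 1$. After division by $\varepsilon$ the error is $O(\eta^2)/\varepsilon=O(\varepsilon\theta^2)$. The $b/4$ sweeps take $10(b-1)^2+O(b)$ operations each.

*(b)* We also need the total coefficient of each $Q$ in $\sum\Delta$. Keep a running product for each $Q$. In each move, multiply the three products belonging to (7) by $U/V$, $\rho$ and $\rho'$, respectively. Here $U/V=(p_{k'}/p_k)\exp(u-v)$ is formed before the update. This adds 4 operations per move, making 14.

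At the end, each product is the exponential of the required coefficient times a factor that depends only on $p$. For the three terms of (7) these factors are as follows.

- The product of $p_{k'}/p_k$ over all sweeps. It depends only on the parities of $r$ and $c$.
- The product of $p_{j_c}/p_{j_{c+1}}$ over all $c$ of one parity.
- The product of $p_{i_r}/p_{i_{r+1}}$ over all $r$ of one parity.

These eight numbers take $O(b)$ operations. Dividing each of the $O(b^2)$ products by its factor and subtracting 1 gives the coefficient to within $O(\eta^2)$. Now use (8) and divide by $\varepsilon$. □

## 5 The Cost of One Iteration

For $\alpha\ne0$ we evaluate (3) in five steps. The number of operations is given in brackets.

1) Factorize $H$ and solve $Hs=g$. $[2t+7m+n]$
2) Set $p=-\alpha s$. $[n]$
3) Compute $\widehat H=H+(p\mathcal T)$ by Algorithm 1. $[5t+11m+2n]$
4) Factorize $\widehat H$ and solve $\widehat H\widehat s=g$. $[2t+7m+n]$
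5) Form $x_+$ by (3). $[4n]$

For $\alpha=0$, step 1 is followed by Algorithm 2 with $p=s$, one solve with the factors of $H$, and $2n$ subtractions. Table 1 compares the totals with those of [1, Table 2], rewritten in our notation.

**Table 1.** Operations for one iteration.

| Method | In [1], skyline | Here, any pattern |
|---|---|---|
| Newton | $2t+7m+2n$ | $2t+7m+2n$ |
| Chebyshev | $6t+24m+11n$ | $5t+23m+9n$ |
| General $\alpha$ | $10t+26m+10n$ | $9t+25m+9n$ |

### 5.1 *Upper bounds on the ratio*

Let $W_\alpha$ be the number of operations used to compute the iterate (2) exactly.

**THEOREM 5.1** *Let $H$ and $\widehat H$ be positive definite. For every real $\alpha$, every sparsity pattern and every ordering, the steps above give*

$$\frac{W_\alpha}{W_{\rm Newton}}\le\frac92-\frac{13m}{2W_{\rm Newton}}\le\frac92,\qquad\quad \frac{W_0}{W_{\rm Newton}}\le\frac52+O(\omega^{-1}).$$

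*Proof* By Table 1, $W_\alpha\le 9t+25m+9n=\frac92W_{\rm Newton}-\frac{13}2m$ for all $\alpha$. The second bound follows from $W_0\le5t+23m+9n$ and (5). □

The constant $9/2$ can be lowered for wide skylines.

**THEOREM 5.2** *Let $H$ and $\widehat H$ be positive definite with a skyline structure. For every real $\alpha$ the iterate (2) can be computed exactly with*

$$\frac{W_\alpha}{W_{\rm Newton}}\le\frac{13}3+O(\omega^{-1/3}).$$

*Proof* By Theorem 5.1 we may assume $\alpha\ne0$. Only step 3 is changed. The principal submatrix on $\{i:p_i\ne0\}$ has a skyline structure, and its triangles are the regular ones. Apply Lemma 3.1 to it with $b=6\ell^2$ and $\ell=\lceil\omega^{1/3}\rceil$.

By Lemma 4.2, a triangle in a box costs $\frac{14}3+O(1/\ell)$ operations. All other elements are added directly. A triangle that is not regular costs at most 4, the remaining triangles cost $O(bm)$ in all, and the elements with a repeated index cost $O(m+n)$. Including the two factorizations,

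$$W_\alpha\le\left(4+\tfrac{14}3\right)t+O\!\left(t/\ell+\ell^2(m+n)\right).$$

Now apply (5). □

A larger reduction is possible if the iterate may be perturbed to high order.

**THEOREM 5.3** *Let $H$ be positive definite with a skyline structure, let $\alpha$ be real, and fix an integer $q\ge3$. For sufficiently small $\|s\|$, a point*

$$\widetilde x_+=x_++O(\|s\|^q) \tag{9}$$

*can be computed from $x,g,H,\mathcal T$ with $\widetilde W_\alpha$ operations, where*

$$\frac{\widetilde W_\alpha}{W_{\rm Newton}}\le\frac{11}4+O(\omega^{-1/2}),\qquad\quad \frac{\widetilde W_0}{W_{\rm Newton}}\le\frac94+O(\omega^{-1/2}).$$

*The constants in these two bounds depend only on $q$. The constant in (9) and the threshold for $\|s\|$ depend on $q$, $\alpha$, the structure, and bounds on $\|H^{-1}\|$ and $\|\mathcal T\|$.*

*Proof* Carry out step 1. If $s=0$, return $x$. Otherwise let $p$ be $s$ with its zero components replaced by $\|s\|_\infty^q$. Then $p=s+O(\|s\|^q)$ and every triangle is regular. Put

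$$\varepsilon=\min_i|p_i|^q,\qquad b=4\lceil\omega^{1/2}\rceil .$$

Treat the boxes of Lemma 3.1 by Lemma 4.3 and all other elements directly. Since $\theta=O(\|s\|^3)$, Lemma 4.3 applies for small $\|s\|$. After division by $p_ip_j$ or $2p_i$, the error from a box is

$$O\left(\varepsilon\theta^2/\min_i|p_i|^2\right)=O(\|s\|^{q+4}).$$

Part (b) of that lemma therefore gives $M=(s\mathcal T)+O(\|s\|^q)$, with the structure of $H$, in $\frac72t+O(t/b+b(m+n))$ operations. Each of the $q-2$ steps of (4) takes $O(m+n)$ operations. By Lemma 2.1, $\widetilde x_+=x-s-d_{q-2}$ satisfies (9).

For $\alpha=0$, part (a) gives $\frac12(s\mathcal T)s+O(\|s\|^q)$ in $\frac52t+O(t/b+b(m+n))$ operations. One further solve gives (9).

In both cases there is one factorization, so the leading terms are $\frac{11}2t$ and $\frac92t$. Now apply (5). □

Suppose $f$ is four times continuously differentiable near a minimizer $x_*$ with a positive definite Hessian. Then $s=O(\|x-x_*\|)$. For $q\ge4$ the perturbation in (9) is $O(\|x-x_*\|^4)$. So the perturbed method converges locally with Q-order at least three, and has the same cubic error term as (2).

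### 5.2 *Lower bounds on the ratio*

Let the pattern have no fill-in, as is the case for skylines. Cubic polynomials show that the stored elements of $\mathcal T$ can then take arbitrary values.

An *algorithm* for the pattern is a finite computation tree. Its inputs are $x$, $g$ and the stored elements of $H$ and $\mathcal T$. It may use real constants, the four arithmetic operations and comparisons. An operation and its result *depend on $\mathcal T$* if an operand is an element of $\mathcal T$ or itself depends on $\mathcal T$.

We say that an algorithm is *of third order* if, for all fixed $x$, $\mathcal T$ and positive definite $H$, its output satisfies

$$\widetilde x_+=x-s-\tfrac12H^{-1}(s\mathcal T)s+o(\|s\|^2)\qquad\text{as } g\to0. \tag{10}$$

The right hand side is the expansion of the local minimizer of the cubic Taylor polynomial. So (10) holds for any method whose local cubic error estimate depends only on bounds for the derivatives and for $H^{-1}$. It holds for all the iterates in section 5.1.

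The following count is the standard one behind the transposition principle, compare [12].

**LEMMA 5.4** *Suppose a linear map $\mathbb R^t\to\mathbb R^n$ is computed by a sequence of unary instructions $y=ay'$ and binary instructions $y=ay'+a'y''$, with scalars $a,a'$. If the columns of its matrix are nonzero and no two are parallel, there are at least $2t-2n$ binary instructions.*

*Proof* Delete the instructions that do not lead to an output. Let $N_1$ unary and $N_2$ binary instructions remain. Each of the $t+N_1+N_2$ quantities is used at least once, as an operand or as an output, and there are at most $N_1+2N_2+n$ uses. So at most $N_2+n-t$ quantities are used more than once.

Attach to each quantity the derivative of the output vector with respect to it. If the only use of $y'$ is as an operand for $y$, the vector of $y'$ is a multiple of that of $y$. From each input, follow such uses until reaching an output or a quantity used more than once. The column of the input is a multiple of the vector of that quantity. Different inputs therefore end at different quantities, and $t\le(N_2+n-t)+n$. □

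For part (a) below we combine this count with Pan's substitution method [13].

**THEOREM 5.5** *Let the pattern have no fill-in, and fix $x$ and a positive definite $H$.*

*(a) An algorithm that computes the Chebyshev iterate exactly, and in which no divisor is an element of $\mathcal T$ or depends on $\mathcal T$, performs for some $g,\mathcal T$ at least $3t-2n$ operations that depend on $\mathcal T$.*

*(b) Any algorithm of third order performs for some $g,\mathcal T$ at least $2t-2n$ operations that depend on $\mathcal T$.*

*If the algorithm also factorizes $H$ as Newton's method does, its worst case ratio to $W_{\rm Newton}$ is at least $\frac52-O(\omega^{-1})$ in case (a), and at least $2-O(\omega^{-1})$ in case (b).*

*Proof* Let $\mathbb F$ be the countable field generated by the constants of the algorithm and the elements of $x$ and $H$. Set the tensor elements with a repeated index to zero, and collect the others in $X\in\mathbb R^t$. We choose $s$ and put $g=Hs$. The Chebyshev iterate is then $x-s+\Lambda_sX$ for a matrix $\Lambda_s$.

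Column $(i,j,k)$ of $-H\Lambda_s$ has the entries $s_js_k$, $s_is_k$, $s_is_j$ in rows $i,j,k$, and zeros elsewhere. If no $s_i$ is zero, these columns have different supports. So $\Lambda_s$ satisfies the hypothesis of Lemma 5.4.

Note also that differentiating one branch of the algorithm with respect to $X$, at a given point, turns each operation depending on $X$ into one instruction as in Lemma 5.4.

*(a)* Choose $s$ and $X^*$ whose components together are algebraically independent over $\mathbb F$. The branch taken at this input computes polynomials in $X$ over $\mathbb F(s)$. Its outputs equal $x-s+\Lambda_sX$ at $X^*$, and hence identically in $X$.

Go through the multiplications and divisions of this branch in order. We maintain a nonempty affine subspace $S\subseteq\mathbb R^t$, initially $\mathbb R^t$, with two properties:

- Its direction space is defined by integer equations.
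- All products and quotients treated so far are constant on it.

On $S$, each operand of the next operation is an integer linear form in $X$ plus a constant. If both operands are constant on $S$, we go on. Otherwise we pick a nonconstant operand, which cannot be a divisor, replace $S$ by the subset where it vanishes, and *mark* the operation. This lowers $\dim S$ by one and keeps both properties.

On the final $S$ the outputs are also integer linear forms plus constants. Suppose $\dim S>0$. Then $S$ has a rational direction $\xi\ne0$, and $\Lambda_s\xi$ is rational, so $H\Lambda_s\xi\in\mathbb F^n$. But component $i$ of $-H\Lambda_s\xi$ is a combination of distinct monomials $s_js_k$, whose coefficients are the $\xi_e$ with $e$ containing $i$. Algebraic independence gives $\xi=0$, a contradiction.

So $S$ is a single point, and $t$ operations are marked. Differentiate the branch at that point. A marked operation is a product with a vanishing factor or a division by a constant, so it becomes a unary instruction. By Lemma 5.4, at least $2t-2n$ other operations become binary instructions. The total is at least $3t-2n$.

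*(b)* Choose $X^*$ with components algebraically independent over $\mathbb F$, and let $s=\tau\mathbf 1$. Every quantity that is compared is a rational function of $\tau$, so the same branch is taken for all small $\tau>0$. On this branch

$$\Phi(\tau,X)=(\widetilde x_+-x+s)/\tau^2$$

is a vector of rational functions over $\mathbb F$. Write each nonzero component as $\tau^\nu A(\tau,X)/A'(\tau,X)$ with polynomials $A,A'$ such that $A(0,X)$ and $A'(0,X)$ are not identically zero. Neither of the latter vanishes at $X^*$.

By (10), $\Phi(\tau,X^*)\to\Lambda_{\mathbf 1}X^*$. Hence every $\nu\ge0$, so $\Phi$ is smooth near $(0,X^*)$. Algebraic independence then gives $\Phi(0,X)=\Lambda_{\mathbf 1}X$ identically. It follows that $\partial\Phi/\partial X$ at $(\tau,X^*)$ tends to $\Lambda_{\mathbf 1}$.

For small $\tau>0$ the columns of $\partial\widetilde x_+/\partial X=\tau^2\,\partial\Phi/\partial X$ are therefore nonzero and pairwise nonparallel. Differentiate the branch at $(\tau,X^*)$ and apply Lemma 5.4.

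Finally, none of the $2t+3m$ operations that factorize $H$ depends on $\mathcal T$. Adding them and using (5) gives the two ratios. □

Our implementation of Chebyshev's method divides only by 2, by components of $s$ and by pivots of $H$. So the constant $5/2$ in Theorem 5.1 is optimal in the class of Theorem 5.5(a).

## 6 Counts for Band Matrices

For half bandwidth $\beta$ and $n\to\infty$ we have $m/n\to\beta$ and $t/n\to\beta(\beta-1)/2$. Table 2 gives the resulting ratios from Table 1. They are operation counts, not timings. The cases $\beta=1$ and $\beta=6$ are the structures of the Chained Rosenbrock and Broyden Banded functions used in [1].

**Table 2.** Ratio to one Newton step.

| $\beta$ | General $\alpha$, [1] | General $\alpha$, here | Chebyshev, [1] | Chebyshev, here |
|---|---|---|---|---|
| 1 | 4.00 | 3.78 | 3.89 | 3.56 |
| 6 | 4.27 | 3.97 | 3.31 | 3.00 |
| 50 | 4.84 | 4.38 | 3.06 | 2.60 |
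| $\to\infty$ | 5 | 4.5 | 3 | 2.5 |

The box algorithms are not included, since they pay off only for large widths. The algorithm of Lemma 4.3 also subtracts nearly equal numbers, and we make no claim about its accuracy in floating point arithmetic.

## 7 Conclusions

With the derivatives given and the matrices positive definite, a step of any method in the Halley class costs at most $9/2$ Newton steps, whatever the sparsity pattern. For wide skylines the limiting ratio is at most $13/3$ for the exact iterate. It is at most $11/4$ for an iterate that agrees with the exact one to any fixed order near a solution.

For Chebyshev's method the corresponding constants are $5/2$ and $9/4$, and the first is optimal under the assumptions of Theorem 5.5(a). Among third order algorithms that include Newton's factorization, the best limiting ratio for wide skylines lies between $2$ and $9/4$. Its exact value remains open, as does the best constant for the exact iterates with $\alpha\neq0$.
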